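# Doubly Robust Difference-in-Differences when Treated Groups Are Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether double robustness survives in staggered difference-in-differences designs whose treated groups are too small for their propensity scores to be estimated. There are $n$ never-treated units, $N\le n$ treated units in groups of size $r$, and $d$ covariates with an unrestricted distribution. For each group, either a linear outcome model or a logit propensity score is correct. When $d$ grows like a power of $n$, the minimax error for an event-study parameter is $N^{-1/2}+\sqrt{d/n}\,\min\{1,\sqrt{d/r}\}$, up to factors $n^{o(1)}$. One unit per group is therefore enough. Among estimators that apply outcome-free weights to the outcomes, including the usual doubly robust estimators, the minimax error is $N^{-1/2}+\min\{1,d/r\}$. With groups of fixed size, such weights stop being optimal once $d$ passes $(\log n)^3$.

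**JEL Codes:** C14, C21, C23

**Keywords:** Difference-in-Differences, Doubly Robust Estimation, Small Groups, Implicit Weights, Covariate Balance, Minimax Rates

## 1 Introduction

This paper concerns difference-in-differences (DiD) designs in which parallel trends requires covariates and few units start treatment at any one date. Standard augmented inverse propensity score weighting (AIPW) estimators fit a linear outcome regression and a logit propensity score for each treated group (Sant'Anna and Zhao 2020; Callaway and Sant'Anna 2021). Caetano and Callaway (2024) recommend them as a remedy for the hidden linearity bias of two-way fixed effects (TWFE) regressions, and emphasize two of their properties. First, only one of the two working models has to be correct. Second, the estimators can be written as
$$\hat\tau=\sum_{i,t}\omega_{it}Y_{it},\tag{1}$$
with weights that do not depend on outcomes. Covariate balance can then be inspected in the design phase (Rubin 2008). We call any estimator of this form a *weighting estimator*.

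That remedy lengthens the list of covariates, since levels enter alongside changes. In Caetano and Callaway's own multi-period application, the groups contain so few states that the propensity score cannot be fitted. They fall back on regression adjustment and lose the protection of the logit model. We ask whether this loss is unavoidable. A propensity score model can be true without being estimable. Is it then of any use?

It is, but with many covariates the researcher must choose between the two properties above. Let $r$ be the group size, $d$ the number of covariates, and $n$ the number of never-treated units. Apart from ordinary sampling noise, the best weighting estimator has worst-case error about $\min\{1,d/r\}$. The best estimator overall has error about $\sqrt{d/n}\min\{1,\sqrt{d/r}\}$. In particular, with one unit per group and $d=n^\alpha$ for any $0<\alpha<1$, a uniformly consistent doubly robust estimator exists, but none has the form (1).

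The closest work on the positive side is on multiaccuracy (Hébert-Johnson et al. 2018). Kim et al. (2022) show that a regression whose residuals are nearly orthogonal to every candidate propensity odds can be transported to an unknown target population. Kern, Kim, and Zhou (2024) connect this to double robustness. Okoroafor, Kleinberg, and Kim (2025) give algorithms whose error corresponds to our $\sqrt{d/n}$. For a single sample of size $n$, Gu et al. (2026) obtain an error corresponding to $n^{-1/2}+d/n$ from a correct outcome model alone. Zeng et al. (2024) find that rate, up to logarithms, for one covariate with $d$ categories.

These results concern the two ends, $r=1$ and $r=n$, of our range. Our upper bound covers every group size, whichever model is correct, and we prove a matching lower bound throughout. On the weighting side, Zhao and Percival (2017) establish the double robustness of entropy balancing for a large treated group. We know of no earlier result on how large the groups must be for any doubly robust weights to exist.

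Section 2 gives the assumptions. Section 3 studies weighting estimators, Section 4 studies unrestricted estimators, and Section 5 concludes. All proofs are in the Appendix.

## 2 Setup

There are $T$ periods and $J$ treated groups, each labelled by its adoption date $g\ge2$. Each group has $r$ units, so $N=Jr$ units are treated. There are $n$ never-treated units, and group labels are held fixed. Let $H=(X_1,\dots,X_T,Z)$ collect the time-varying and time-invariant covariates. Its distribution is $P_g$ in group $g$ and $P_0$ among the never treated, with corresponding expectations $\mathbb E_g$ and $\mathbb E_0$. The working models for group $g$ use an intercept and a vector $W_g\in\mathbb R^d$ computed from $H$. We place no restriction on the distribution of these regressors under $P_0$.

Throughout, $N\le n$, $1\le d\le n$, and $n\ge8$. We write $\langle f,h\rangle=\mathbb E_0[fh]$, $\|f\|^2=\langle f,f\rangle$, and $\|f\|_1=\mathbb E_0|f|$.

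### 2.1 Identification

Fix an event time $e\ge0$ with $g+e\le T$ for every group. The target is the event-study parameter
$$\tau=\frac1J\sum_g \mathrm{ATT}(g,g+e),\qquad \mathrm{ATT}(g,t)=\mathbb E_g[Y_t(g)-Y_t(0)].$$
Define $\Delta_g=Y_{g+e}-Y_{g-1}$ and $m_g(H)=\mathbb E_0[\Delta_g\mid H]$.

**Assumption 1 (Sampling).** Units are independent, and identically distributed within groups. Potential outcomes lie in $[-1/2,1/2]$. Before adoption, $Y_t=Y_t(0)$.

**Assumption 2 (Overlap).** For a known $\kappa>1$, the ratio $w_g=dP_g/dP_0$ lies in $[1/\kappa,\kappa]$.

**Assumption 3 (Conditional Parallel Trends).** For all $g$ and $t\ge2$,
$$\mathbb E_g[Y_t(0)-Y_{t-1}(0)\mid H]=\mathbb E_0[Y_t(0)-Y_{t-1}(0)\mid H].$$

**Assumption 4 (One Correct Model).** For each $g$, at least one of $m_g$ and $\log w_g$ is an affine function of $W_g$.

The odds of the generalized propensity score are proportional to $w_g$, so the second alternative in Assumption 4 is the usual logit model. The researcher does not know which alternative holds, and it may differ across groups. Assumption 2 is a two-sided overlap condition, written so that it remains meaningful for small groups. Assumptions 1 to 3 give
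$$\mathrm{ATT}(g,g+e)=\mathbb E_g[\Delta_g]-\langle w_g,m_g\rangle.\tag{2}$$

We measure double robustness by the minimax error
$$\mathcal R=\inf_{\hat\tau}\ \sup\ \big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2},$$
where the supremum is over all distributions satisfying Assumptions 1 to 4. Let $\mathcal R_w$ be the same quantity with the infimum restricted to weighting estimators. Their weights may depend on the covariates and labels of all units, and on independent randomization. Constants $C$ depend only on $\kappa$ and may change from line to line.

## 3 Limitations of Weighting Estimators

Our first main result describes the best that outcome-free weights can do.

**Theorem 1.** *(a) For all $n,J,r,d$,*
$$\mathcal R_w\le C\left(\sqrt{\frac{\log n}{N}}+\min\left\{1,\frac{d\log^2 n}{r}\right\}\right).$$
*(b) For every $\gamma>0$ there is $c=c(\gamma,\kappa)>0$ such that, for all large $n$ and all $d\ge n^\gamma$,*
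$$\mathcal R_w\ge c\left(\frac1{\sqrt N}+\min\left\{1,\,n^{-\gamma}\frac dr\right\}\right).$$

The second term is governed by the size of a single group. Averaging over many groups does not remove it, and neither does a large comparison group. If $r\le d\,n^{-\gamma}$, no weighting estimator is uniformly consistent.

The lower bound uses a few categorical covariates with many categories each. The logit model contains only their main effects, and it is correct. Effects that add in the log odds multiply in the odds, so interactions between the covariates are unbalanced as well. A small group visits only a few categories, and therefore reveals almost nothing about which interactions to balance. The untreated trend is taken to be one of those interactions.

The upper bound does not estimate the propensity score. It repeatedly exchanges treated units for never-treated units at random, while holding the group's covariate totals essentially fixed. Under the linear model, equal totals remove the bias. Under the logit model, the totals are sufficient statistics, so the exchanges preserve the group's entire covariate distribution. This use of sufficiency goes back to Rosenbaum (1984); see also Barber and Janson (2022). We show that the exchanges remove all but $O(d\log n)$ of the treated units.

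**Remark 1 (Estimators covered).** Part (b) applies to TWFE, linear imputation, series regression adjustment, matching, inverse propensity score weighting, entropy balancing, and AIPW with a linear outcome regression. It allows negative weights, any base period, not-yet-treated comparisons, and pooling across groups. It does use the fact that each group has its own logit coefficients, as in Callaway and Sant'Anna (2021).

Some lower bound on $d$ is needed in part (b). The next result locates the number of covariates at which weighting begins to fail.

**Theorem 2.** *Fix $r$ and $b>0$. Let $d=\lceil(\log n)^b\rceil$ and $N\asymp n$. If $b\le3$, then $\mathcal R_w=n^{-1/2+o(1)}$. If $b>3$, then $\mathcal R_w\ge n^{-2/(b+1)-o(1)}$.*

With few covariates, then, even groups of one unit admit doubly robust weights with nearly parametric error. The estimator is a regularized polynomial regression adjustment. Regression adjustment is valid when the propensity odds are linear in the regressors (Kline 2011), and bounded logit odds are very close to polynomials. Beyond $(\log n)^3$ covariates there are too many polynomial terms, and Theorem 2 shows that no other choice of weights restores the rate.

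## 4 Alternative Estimation Strategies

We now allow the outcomes to influence how the adjustment is made.

**Theorem 3.** *(a) For all $n,J,r,d$,*
$$\mathcal R\le C\left(\frac1{\sqrt N}+\sqrt{\frac{d\log n}{n}}\,\min\left\{1,\sqrt{\frac{d\log n}{r}}\right\}\right).$$
*(b) For every $\gamma>0$ there is $c=c(\gamma,\kappa)>0$ such that, for all large $n$,*
$$\mathcal R\ge c\left(\frac1{\sqrt N}+\sqrt{\frac dn}\,\min\left\{1,\,n^{-\gamma}\sqrt{\frac dr}\right\}\right).$$

The second term is the product of the parametric estimation errors for the two working models. This is the familiar bound on the AIPW remainder when *both* models are correct. Theorem 3 says that it can be attained when only *one* is correct, and that it cannot then be improved by any power of $n$.

The estimator keeps the AIPW form
$$\widehat{\mathrm{ATT}}(g,g+e)=\operatorname*{avg}_{\text{group }g}\big(\Delta_g-\hat m_g\big)-\operatorname*{avg}_{\text{never treated}}\hat w_g\big(\Delta_g-\hat m_g\big),\tag{3}$$
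but changes the first step. A linear fit is used for $\hat m_g$ only if its residuals are nearly orthogonal to all differences of candidate regressions and of candidate odds. If no linear fit passes this check, we construct a nonlinear function that is accurate in those directions. The odds are handled in the same way, and for small groups we set $\hat w_g=1$.

This explains why the obstacle in Theorem 1 disappears. The never-treated outcomes reveal which function of the covariates matters. That single function can then be averaged over the treated units without bias, however few of them there are.

The table compares the two classes when $N\asymp n$, $d\asymp n^\alpha$, and $r\asymp n^\beta$, with $0<\alpha<1$ and $0\le\beta\le1$. Each condition is necessary and sufficient.

| Class | Error vanishes at a polynomial rate | Error is $n^{-1/2+o(1)}$ |
|---|---|---|
| Weighting estimators | $\beta>\alpha$ | $\beta\ge\alpha+1/2$ |
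| All estimators | always | $\beta\ge2\alpha$ |

In the setting of Theorem 2, Theorem 3 gives $\mathcal R=n^{-1/2+o(1)}$ for every $b$.

**Remark 2 (Other parameters).** The upper bounds also hold for the overall effect $\mathrm{ATT}^o$ of Caetano and Callaway (2024). One applies each construction period by period, with the same sample splits for all periods of a group. Our lower bounds are proved only for event-study parameters.

**Remark 3 (Scope).** The upper and lower bounds differ by factors $n^{o(1)}$, and the constant $c$ deteriorates as $\gamma\to0$. We do not determine the exact exponent of $\mathcal R_w$ for $b>3$ in Theorem 2. The estimators behind Theorems 1 and 3 involve exhaustive search, and we make no claim that they can be computed efficiently for large $d$.

## 5 Conclusion

A correct propensity score model protects against a misspecified outcome regression even when its coefficients cannot be estimated. With few covariates, this protection is available from weights fixed in the design phase, for groups of any size. With many covariates, such weights require groups about as large as the number of covariates. For smaller groups, double robustness is still attainable, but only by letting the untreated outcomes determine what is adjusted for.

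## References

Avron, H. and C. Boutsidis (2013). Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications* 34.

Barber, R. F. and L. Janson (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics* 50.

Caetano, C. and B. Callaway (2024). Difference-in-differences when parallel trends holds conditional on covariates. arXiv:2406.15288.

Callaway, B. and P. H. C. Sant'Anna (2021). Difference-in-differences with multiple time periods. *Journal of Econometrics* 225.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability* 12.

Floyd, S. and M. Warmuth (1995). Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning* 21.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

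Hassibi, B., A. H. Sayed, and T. Kailath (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing* 44.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation* 100.

Hébert-Johnson, Ú., M. P. Kim, O. Reingold, and G. Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Kern, C., M. Kim, and A. Zhou (2024). Multi-CATE: Multi-accurate conditional average treatment effect estimation robust to unknown covariate shifts. arXiv:2405.18206.

Kim, M. P., C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS* 119.

Kline, P. (2011). Oaxaca-Blinder as a reweighting estimator. *American Economic Review* 101.

Okoroafor, P., R. Kleinberg, and M. P. Kim (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.

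Polyanskiy, Y. and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning* 2. arXiv:1806.04195.

Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. *Journal of the American Statistical Association* 79.

Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Annals of Applied Statistics* 2.

Sant'Anna, P. H. C. and J. Zhao (2020). Doubly robust difference-in-differences estimators. *Journal of Econometrics* 219.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhao, Q. and D. Percival (2017). Entropy balancing is doubly robust. *Journal of Causal Inference* 5.

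## Appendix A: Proofs of the Lower Bounds

The bound $\mathcal R_w\ge\mathcal R\ge cN^{-1/2}$ is the usual one for a Bernoulli mean: take constant covariates, $Y_t(0)=0$, and i.i.d. treated outcomes in $\{\pm1/2\}$. The other terms come from one family of distributions.

**Construction.** Fix positive integers $L,K$ with $LK+1\le d$, and numbers $p,\epsilon\in(0,1]$. Set $a=1-\kappa^{-1/L}$. Each unit has an indicator $A\sim\text{Bernoulli}(p)$, and is called *active* if $A=1$. For each *factor* $l\le L$, it has an independent uniform *category* $j_l\in\{1,\dots,K\}$ and a sign $o_l$. For every $g$, the regressors $W_g=Z$ consist of $A$ and the $LK$ variables $Ao_l\mathbf 1\{j_l=j\}$, padded with zeros. There are no other covariates.

The parameters are a sign $\sigma$ and signs $s^g_{l,j}$. Given $A$ and the categories, the $o_l$ are independent, with mean $0$ under $P_0$ and mean $a\,s^g_{l,j_l}$ under $P_g$. Thus
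$$w_g=\prod_l\big(1+aAo_ls^g_{l,j_l}\big)\in[1/\kappa,\kappa].$$
The logit model is correct, because
$$\log w_g=\tfrac L2\log(1-a^2)\,A+\operatorname{artanh}(a)\sum_lAo_ls^g_{l,j_l}.$$

For every unit, and independently over $g$ given $Z$, let $Y_{g+e}(0)\in\{\pm1/2\}$ have conditional mean $\tfrac12\sigma\epsilon A\prod_lo_ls^g_{l,j_l}$. All other untreated outcomes, and all outcomes under treatment, equal zero. Assumptions 1 to 4 hold, and
$$\tau=-\tfrac12\sigma\epsilon p\,a^L.$$

Give the $s^g_{l,j}$ independent uniform priors. Say that group $g$ *visits* $(l,j)$ if one of its active members has $j_l=j$. Let $B\sim\text{Binomial}(r,p)$ be its number of active members, and put $\zeta=\mathbb E(B/K)^L$.

**Proposition A1.**
$$\mathcal R_w\ge\frac{p\,a^L}{4\big(1+\min\{1,ra\}^L\sqrt{nJ\zeta}\big)}.$$

*Proof.* Take $\sigma=1$ and $\epsilon=1/2$. Let $\mathcal C$ contain all covariates and the estimator's randomization. The likelihood of the covariates factors over the $s^g_{l,j}$, so these signs are independent given $\mathcal C$. An unvisited sign has posterior mean zero. A visited sign has posterior mean at most $\tanh(r\operatorname{artanh}a)\le\min\{1,ra\}$ in absolute value.

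Call $(i,g)$ *exposed* if $i$ is an active unit outside group $g$ and $g$ visits all $L$ of its categories. The expected number of exposed pairs is at most $2nJ\zeta$. For an exposed pair, $|\mathbb E[Y_{i,g+e}\mid\mathcal C]|\le\min\{1,ra\}^L/4$. Every other observed outcome has conditional mean zero.

Set to zero the weights on outcomes that are identically zero. Given $\mathcal C$ and the signs, the remaining outcomes are independent with variance at least $3/16$. Hence the Bayes mean squared error $\varrho^2$ is at least $\frac3{16}\mathbb E\sum\omega_{it}^2$. By Cauchy–Schwarz,
$$|\mathbb E\hat\tau|\le\tfrac14\min\{1,ra\}^L\sqrt{2nJ\zeta}\,\Big(\mathbb E\sum\omega_{it}^2\Big)^{1/2}\le\min\{1,ra\}^L\sqrt{nJ\zeta}\,\varrho.$$
The claim follows from $pa^L/4=|\tau|\le|\mathbb E\hat\tau|+\varrho$. ∎

**Proposition A2.** *Let $\sigma$ be uniform and $\epsilon^2=\min\{1,K/(12Lnp)\}$. The mutual information between $\sigma$ and the data is at most $JK\zeta\sum_{k\ge1}k^L2^{-k}$.*

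*Proof.* Enlarge the data to include every visited sign, and $Y_{i,g+e}(0)$ for every $i$ outside group $g$. Condition on the covariates and visited signs. Then $\sigma$ and the unvisited signs are still independent and uniform. Each active unit outside group $g$ supplies an observation of the bit $\sigma\prod_ls^g_{l,j_l}$, flipped independently with probability $(1-\epsilon)/2$.

By Polyanskiy and Wu (2020, Theorem 3 and Remark 3), the mutual information does not decrease if each such bit is instead disclosed exactly with probability $\epsilon^2$ and erased otherwise. Consider this erasure experiment. For each $g$, join two disclosed units if they share a category in some factor.

Suppose that, for every $g$, every connected component has a factor in which none of its categories is visited by $g$. Flip $\sigma$, and for each component flip the signs of its categories in one such factor. This bijection leaves all observations unchanged, so they carry no information about $\sigma$. The mutual information is therefore at most the probability that the supposition fails.

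Two active units share a category with probability at most $L/K$, and these events are independent along the edges of a tree. By Cayley's formula, for a given $g$ the expected number of connected sets of $k$ disclosed units is at most
$$\binom{2n}{k}(p\epsilon^2)^kk^{k-2}(L/K)^{k-1}\le K\,(6Lnp\epsilon^2/K)^k\le K2^{-k}.$$
The visits of group $g$ are independent of these units. They meet a given $k$-set in every factor with probability at most $\mathbb E(kB/K)^L=k^L\zeta$. Sum over $k$ and $g$. ∎

**Proof of Theorems 1(b) and 3(b).** Suppose $d\ge n^\gamma$. Take
$$L=\lceil3/\gamma\rceil,\qquad K=\lfloor(d-1)/L\rfloor,\qquad p=\min\{1,n^{-\gamma}d/r\}.$$
The binomial moment bound $\mathbb EB^L\le(rp+L)^L$ gives $\zeta=O(n^{-3})$, with a constant depending only on $\gamma$. Proposition A1 yields $\mathcal R_w\ge cp$, which proves Theorem 1(b).

Since $JK\le n^2$, the mutual information in Proposition A2 tends to zero. By Pinsker's inequality, no test determines $\sigma$ with error probability below $1/2-o(1)$. Hence
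$$\mathcal R\ge cp\epsilon\ge c\min\{p,\sqrt{pd/n}\}.$$
If $p=1$, this is $c\sqrt{d/n}$. If $p<1$, it is at least $cn^{-\gamma}d/\sqrt{nr}$, because $r\le n$. This proves Theorem 3(b) for $d\ge n^\gamma$. For $d<n^\gamma$, the second term in that theorem is already at most $N^{-1/2}$. ∎

**Proof of Theorem 2 for $b>3$.** Take $p=1$, $L=\lfloor\frac2{b+1}\frac{\log n}{\log\log n}\rfloor$, and $K=\lfloor(d-1)/L\rfloor$. Since $a\sim(\log\kappa)/L$,
$$a^L=n^{-2/(b+1)+o(1)},\qquad r^L=n^{o(1)},\qquad \zeta=(r/K)^L=n^{-2(b-1)/(b+1)+o(1)}.$$
Thus $(ra)^L\sqrt{nJ\zeta}\le n^{o(1)}$, and Proposition A1 gives the result. ∎

## Appendix B: Proofs of the Upper Bounds

We treat one group at a time and drop the subscript $g$.

**Lemma B1.** *Let $\mathcal F$ consist of a fixed bounded monotone transformation of the affine functions of $W$, or of the absolute or squared differences of two such functions. Under any distribution, $\mathcal F$ has an $L^1$ net of radius $x\le1$ with log-cardinality at most $Cd\log(C/x)$. Suppose the functions are nonnegative, and let $\hat P$ be the empirical distribution of $k\le n$ draws from $P$. With probability at least $1-1/n$, all $f\in\mathcal F$ satisfy*
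$$Pf\le2\hat Pf+\frac{Cd\log n}k,\qquad \hat Pf\le2Pf+\frac{Cd\log n}k.$$

*Proof.* Both statements follow from Haussler (1992). The transformed affine class has pseudo-dimension at most $d+1$, which gives the covering bound. For functions with values in $[0,B]$ and uniform $L^1$ covering numbers $\mathcal N(\cdot)$, his relative deviation inequality states that
$$\Pr\left\{\sup_f\frac{|\hat Pf-Pf|}{\nu+\hat Pf+Pf}>\frac13\right\}\le4\,\mathcal N(\nu/24)\exp\left(-\frac{\nu k}{144B}\right).$$
Take $\nu=Cd\log n/k$. ∎

**Proof of Theorem 1(a).** Put
$$c_0=\frac1{1+\kappa^2},\qquad R=\left\lceil\frac{8\log n}{c_0}\right\rceil,\qquad q=\lfloor r/R\rfloor,\qquad M=\frac{28\,d\log n}{c_0^2}.$$
If $q=0$, the estimator $\hat\tau=0$ satisfies the bound. Otherwise, give each group its own $r$ never-treated units, which is possible because $N\le n$.

*The weights.* Place $q$ members of the group in $q$ slots, and carry out $R$ rounds of the following steps.

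1. Pair each occupant with an unused never-treated unit. Label the two units $0$ and $1$ at random, and let $D_i$ be the occupant's label in slot $i$.
2. Let the columns of $Q$ be an orthonormal basis for the column space of the matrix with rows $(W_i^{(1)}-W_i^{(0)})'$. Define $S(x)=\lfloor n^3Q'x\rfloor$, coordinatewise, for $x\in\{0,1\}^q$.
3. Draw $D^*$ uniformly from $\{x:S(x)=S(D)\}$. Keep unit $D_i^*$ in slot $i$ and discard the other.

If at most $M$ treated units remain at the end, set $\vartheta_i=1$ for the never-treated occupants and $\vartheta_i=0$ for the other never-treated units.

Otherwise, obtain $\vartheta$ from the following linear program. Here $j$ ranges over the $q$ treated units, and $i$ over the $q$ never-treated units of the first round:
$$\min\sum_j(1-z_j)\quad\text{subject to}\quad\sum_jz_j\binom1{W_j}=\sum_i\vartheta_i\binom1{W_i},\quad z_j\in[0,1],\quad\vartheta_i\in[0,4\kappa].\tag{4}$$

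The group's estimate is $q^{-1}(\sum_j\Delta_j-\sum_i\vartheta_i\Delta_i)$. By (2), its error is a mean-zero variable with variance at most $C/q$, plus the bounded imbalance
$$I=\frac1q\Big(\sum_jm(H_j)-\sum_i\vartheta_im(H_i)\Big).$$

We use two properties of $S$. First, it takes at most $(2n^{7/2}+2)^d\le n^{5d}$ values. Second, let $f$ be affine with $|f|\le B$ on the sample. Its vector of within-pair differences is $Q\beta$ for some $|\beta|\le2B\sqrt q$. Since $Q$ has at most $q\le n$ columns,
$$\sum_if\big(W_i^{(x_i)}\big)\ \text{ varies by at most }2B/n^2\text{ on each level set of }S.\tag{5}$$

*The linear case.* If at most $M$ treated units remain, (5) gives $|I|\le(M+2R/n^2)/q$. Otherwise, $q|I|$ is at most the value of (4). By linear programming duality, that value equals
$$\sup_{f\text{ affine}}\Big\{\sum_j\min\{1,f(W_j)\}-4\kappa\sum_i\max\{0,f(W_i)\}\Big\}.$$
Let $u$ be $f$ truncated to $[0,1]$. The expression in braces is at most $q(\hat P_gu-4\kappa\hat P_0u)$. By Lemma B1 and $P_gu\le\kappa P_0u$, this is at most $Cd\log n$ for all $f$, with probability at least $1-2/n$. Thus $|I|\le Cd\log n/q$ with that probability.

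*The logit case.* Consider an ideal procedure that draws $D^*$ from the same level set with probabilities proportional to $\prod_iw(H_i^{(x_i)})$. Applying (5) to $f=\log w$ shows that the two procedures can be coupled to agree with probability at least $1-CR/n^2$. We analyze the ideal one.

Suppose the occupants' covariates are i.i.d. from $P_g$. Given the labelled pairs, the $D_i$ are independent, with
$$p_i=\Pr(D_i=1)=\frac{w(H_i^{(1)})}{w(H_i^{(0)})+w(H_i^{(1)})}\in[c_0,1-c_0].$$
The ideal $D^*$ is a draw from the law of $D$ given $S(D)$. Hence the new occupants' covariates are again i.i.d. from $P_g$, and by induction this holds in every round.

Let $F$ be the realized level set, and let $\pi_i=\Pr(D_i=1\mid D\in F)$. With probability at least $1-n^{-2}$ we have $\Pr(F)\ge n^{-5d-2}$. The relative entropy of the law conditioned on $F$, with respect to the product law, is $\log(1/\Pr(F))$. It dominates the sum of the marginal relative entropies, as in Csiszár (1984). Pinsker's inequality then gives
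$$2\sum_i(\pi_i-p_i)^2\le7d\log n.$$
So at most $M/2$ slots are *bad*, meaning that $\pi_i\notin[c_0/2,1-c_0/2]$. If this holds in every round, at most $M$ slots are bad in more than half of the rounds.

In a slot that is not bad, the occupant is replaced with conditional probability at least $c_0/2$. The probability that a given slot keeps its original occupant through $R/2$ or more such rounds is at most $(1-c_0/2)^{R/2}\le n^{-2}$. Therefore at most $M$ treated units remain, with probability at least $1-C/n$.

Let $I^*$ be the average of $m$ over the initial occupants minus its average over the final occupants of the ideal procedure. Both sets are i.i.d. from $P_g$, so $I^*$ has mean zero and variance at most $4/q$. By the preceding paragraph and the coupling, $|I-I^*|\le M/q$ with probability at least $1-C/n$.

*Aggregation.* In either case, the group's error is a mean-zero variable with variance at most $C/q$, plus a term with root mean square at most $C(d\log n/q+n^{-1/2})$. The mean-zero variables are independent across groups. Averaging over groups and using $q\ge r/(2R)$ completes the proof. ∎

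For the next result, put $\lambda_j=(\log\kappa)^j/j!$, $d_j=\binom{d+j}{j}$, and $\Lambda=\sum_{j\ge0}\lambda_j\sqrt{\min\{d_j,n\}}$.

**Proposition B1.** *For every $r\ge1$, $\ \mathcal R_w\le C\big(N^{-1/2}+\Lambda\sqrt{\log n/n}\big)$.*

*Proof.* Split the never-treated units into two halves of size $k=\lfloor n/2\rfloor$.

*Features.* We use a maximum-volume subset (compare Avron and Boutsidis 2013) and a compression argument (Floyd and Warmuth 1995). Fix $j$ with $4d_j\le k$, and let $\psi(W)$ list the monomials of degree at most $j$. Choose a subset $S$ of $2d_j$ units in the first half to maximize the determinant of $G_S=\sum_{i\in S}\psi_i\psi_i'$, taken on the span of all first-half $\psi_i$. Let $E_S=\{W:\psi\psi'\preceq G_S\}$.

Every first-half unit lies in $E_S$. This is clear for members of $S$. For $i\notin S$, deleting a point from $S\cup\{i\}$ multiplies the determinant by one minus that point's leverage. Hence $i$ has the smallest leverage, which is at most $d_j/(2d_j+1)<1/2$. This gives $\psi_i\psi_i'\preceq G_S$.

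For a fixed $S$ with $P_0(E_S^c)>x$, the other first-half units all lie in $E_S$ with probability at most $\exp(-xk/2)$. A union bound over $S$ and $j$ shows that, with probability at least $1-1/n$, every selected set satisfies $P_0(E_S^c)\le Cd_j\log n/n$. Call this the good event.

Put $\phi_j=G_S^{-1/2}\psi\,\mathbf 1_{E_S}$, using the generalized inverse, so that $|\phi_j|\le1$. A polynomial $f$ of degree at most $j$ with $|f|\le B$ almost surely equals $\beta'\phi_j$ on $E_S$, where $|\beta|^2=\sum_{i\in S}f(W_i)^2\le2d_jB^2$.

Stack the blocks $(\lambda_j\sqrt{d_j}/\Lambda)^{1/2}\phi_j$ into one vector $\phi$, so that $|\phi|\le1$. In the logit case, expand $w=\sum_j(\log w)^j/j!$. The $j$th term is a polynomial of degree at most $j$ bounded by $\lambda_j$. On the good event this gives
$$w=\beta'\phi+z,\qquad|\beta|\le C\Lambda,\qquad\|z\|\le C\Lambda\sqrt{\log n/n},\tag{6}$$
where $z$ includes the terms with $4d_j>k$. In the linear case, the block $j=1$ gives the same representation for $m$.

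*The estimator.* On the second half, set $\theta_0=0$ and
$$h_i=\theta_{i-1}'\phi,\qquad\theta_i=\theta_{i-1}+\big(\Delta_i-h_i(H_i)\big)\phi(H_i).$$
Let $\hat m=k^{-1}\sum_ih_i$, and estimate the group's effect by its average of $\Delta-\hat m$. This is a weighting estimator.

We need two standard energy inequalities for this recursion (see Hassibi, Sayed, and Kailath 1996). For an arbitrary input vector $y$ in place of $(\Delta_i)$, the residual vector is $\mathbf Ay$, where $\mathbf A$ depends only on covariates. Let $\Phi$ have rows $\phi(H_i)'$. Since $|\phi|\le1$,
$$|\theta_i|^2-|\theta_{i-1}|^2\le y_i^2-h_i(H_i)^2.$$
When $y=\Phi\beta$, we also have
$$|\theta_i-\beta|^2-|\theta_{i-1}-\beta|^2\le-(\mathbf Ay)_i^2.$$
Summing these inequalities, and noting that $\theta_k=\Phi'\mathbf Ay$, gives the operator norm bounds
$$\|\mathbf I-\mathbf A\|\le1,\qquad\|\Phi'\mathbf A\|\le1,\qquad\|\mathbf A\Phi\|\le1.\tag{7}$$

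*The error.* By Jensen's inequality and (7), $\mathbb E\|\hat m\|^2\le k^{-1}\mathbb E\sum_ih_i(H_i)^2\le1$. Given the never-treated sample, the treated units are independent, so their sampling noise contributes at most $C/N$ to the mean squared error.

The conditional bias is $\langle w,m-\hat m\rangle$. Writing vectors of second-half values in bold, it differs from $k^{-1}\mathbf w'\mathbf A\boldsymbol\Delta$ by an average of martingale differences with second moment at most $C/k$. In the logit case, (6) and (7) give
$$|\mathbf w'\mathbf A\boldsymbol\Delta|\le\sqrt k\,(|\beta|+2|\mathbf z|).$$
In the linear case they give
$$|\mathbf w'\mathbf A\mathbf m|\le\kappa\sqrt k\,(|\beta|+2|\mathbf z|),$$
while $\mathbf w'\mathbf A(\boldsymbol\Delta-\mathbf m)$ has mean zero and variance at most $4\kappa^2k$. Given the first half, $\mathbb E|\mathbf z|^2=k\|z\|^2$. Off the good event we use $k^{-1}|\mathbf w'\mathbf A\boldsymbol\Delta|\le2\kappa$.

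Each group's conditional bias thus has root mean square at most $C\Lambda\sqrt{\log n/n}$. The same is true of their average. ∎

**Proof of Theorem 2 for $b\le3$.** By Proposition B1, it suffices to show that $\Lambda=n^{o(1)}$. Let $L=\lceil\log n/\log\log n\rceil$. The terms with $j>L$ sum to at most $\sqrt n\sum_{j>L}\lambda_j=n^{-1/2+o(1)}$. For $1\le j\le L$ and large $n$, we have $d_j\le(2\log^3n)^j/j!$, so
$$\lambda_j\sqrt{d_j}\le(C\log n/j)^{3j/2}\le(C\log n/L)^{3L/2}=n^{o(1)}.\qquad∎$$

We turn to Theorem 3(a). Put $\delta=\sqrt{d\log n/n}$ and $\rho=\min\{1,\sqrt{d\log n/r}\}$. The claim is trivial if $\delta>1$, so assume $\delta\le1$, which implies $\delta\le\rho$. Split the never-treated units into four folds of size $\lfloor n/4\rfloor$.

Let $\mathcal M$ contain the affine functions of $W$ truncated to $[-1,1]$. Let $\mathcal W$ contain the exponentials of affine functions truncated to $[1/\kappa,\kappa]$. Choose nets $\mathcal M'\subset\mathcal M$ and $\mathcal W'\subset\mathcal W$ of radius $1/n$ in the empirical $L^1$ norm of the first fold, with $1\in\mathcal W'$ and log-cardinalities at most $Cd\log n$. Define
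$$\mathcal U=(\mathcal M'-\mathcal M')\cup(\mathcal W'-\mathcal W'),\qquad v_u^2=2\hat P_0u^2+C\delta^2.$$
By Lemma B1, with probability at least $1-C/n$, each member of $\mathcal M$ or $\mathcal W$ is within $C\delta^2$ of its net in $\|\cdot\|_1$, and
$$\|u\|^2\le v_u^2\le4\|u\|^2+C\delta^2\qquad\text{for all }u\in\mathcal U.\tag{8}$$
Condition on a first fold with these properties.

The next lemma combines an exponential-weights construction of multiaccurate predictors (as in Okoroafor, Kleinberg, and Kim 2025) with a minimum-distance check (as in Yatracos 1985). Scaling each test function by $v_u$ is what produces the product rate.

**Lemma B2.** *Let $|f|\le\kappa$. Suppose we observe $k\le n$ i.i.d. triples $(H_i,H_i',B_i)$ such that $H_i\sim P_0$, the density of $H_i'$ relative to $P_0$ is at most $\kappa$, $|B_i|\le1$, and $\mathbb E[B_iu(H_i')]=\langle f,u\rangle$ for all bounded $u$. Let $\eta=\sqrt{d\log n/k}$, and let $\mathcal F'$ be $\mathcal M'$ or $\mathcal W'$. There is an estimator with $|\hat f|\le\kappa$ such that, with probability at least $1-C/n$:*

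*(i) $|\langle f-\hat f,u\rangle|\le C\eta\,v_u$ for all $u\in\mathcal U$;*

*(ii) if $\|f-f'\|_1\le C\delta^2$ for some $f'\in\mathcal F'$, then $\hat f\in\mathcal F'$ and $v_{\hat f-f'}\le C\eta$.*

*Proof.* Let $\tilde u$ be $u/v_u$ truncated to $[-1/\eta,1/\eta]$. By (8), $\|\tilde u\|\le1$ and $\|u/v_u-\tilde u\|_1\le\eta$. For $|h|\le\kappa$, define
$$\xi_i(h,u)=B_i\tilde u(H_i')-h(H_i)\tilde u(H_i).$$
This variable has mean $\langle f-h,\tilde u\rangle$ and second moment at most $C$, and $|\eta\xi_i|\le C$. Hence
$$\mathbb E\exp\big(\pm\eta\xi_i(h,u)\big)\le1\pm\eta\langle f-h,\tilde u\rangle+C\eta^2.\tag{9}$$

Define recursively
$$h_i=\kappa\operatorname{sign}\Big(\sum_{u\in\mathcal U}\exp\big(\eta S_{i-1}(u)\big)\tilde u\Big),\qquad S_i(u)=\sum_{j\le i}\xi_j(h_j,u).$$
Since $|f|\le\kappa$, we have $\sum_u\exp(\eta S_{i-1}(u))\langle f-h_i,\tilde u\rangle\le0$. Iterating (9) gives
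$$\mathbb E\sum_u\exp(\eta S_k(u))\le|\mathcal U|\exp(Ck\eta^2).$$
Recall that $k\eta^2=d\log n$ and $\log|\mathcal U|\le Cd\log n$. By Markov's inequality, $S_k(u)/k\le C\eta$ for all $u$, with probability at least $1-1/n$.

For any predictable sequence $f_i$ bounded by $\kappa$, (9) also gives
$$\mathbb E\exp\Big(\pm\eta\sum_i\big[\xi_i(f_i,u)-\langle f-f_i,\tilde u\rangle\big]\Big)\le\exp(Ck\eta^2).$$
Apply this to the sequence $h_i$ and to every constant sequence in $\mathcal F'$. A union bound shows that, with probability at least $1-1/n$, for all these sequences and all $u$,
$$\Big|\frac1k\sum_i\big[\xi_i(f_i,u)-\langle f-f_i,\tilde u\rangle\big]\Big|\le C\eta.\tag{10}$$
Since $\mathcal U=-\mathcal U$, the average $\bar h=k^{-1}\sum_ih_i$ satisfies $|\langle f-\bar h,\tilde u\rangle|\le C\eta$ for all $u$.

Say that $h\in\mathcal F'$ *passes* if $\max_u|k^{-1}\sum_i\xi_i(h,u)|\le C_1\eta$, for a large constant $C_1$. Let $\hat f$ be any passing function, or $\bar h$ if none passes. In both cases $|\langle f-\hat f,\tilde u\rangle|\le C\eta$, and (i) follows from $\|u/v_u-\tilde u\|_1\le\eta$.

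For (ii), boundedness gives $\|f-f'\|\le C\delta\le C\eta$, so $f'$ passes by (10). Thus $\hat f\in\mathcal F'$ and $u=\hat f-f'\in\mathcal U$. By (i),
$$\|u\|^2=\langle\hat f-f,u\rangle+\langle f-f',u\rangle\le C\eta\,v_u.$$
Together with (8), this implies $v_u\le C\eta$. ∎

**Proof of Theorem 3(a).** Obtain $\hat m$ from Lemma B2 on the second fold, with $H_i'=H_i$, $B_i=\Delta_i$, and $\mathcal F'=\mathcal M'$. Here $\eta\le C\delta$.

If $r\ge4d\log n$, obtain $\hat w$ from the lemma with $k=\lfloor r/4\rfloor$, $B_i=1$, and $\mathcal F'=\mathcal W'$, taking $H_i$ from the third fold and $H_i'$ from the group. Here $\eta\le C\rho$. If $r<4d\log n$, set $\hat w=1$. Conclusions (i) and (ii) then hold trivially with $\eta=1\le2\rho$.

Evaluate (3) on the unused members of the group and on the fourth fold. Given the data used for fitting, its bias is $\langle w-\hat w,m-\hat m\rangle$. If the linear model is correct, choose $m'\in\mathcal M'$ with $\|m-m'\|_1\le C\delta^2$. Conclusion (ii) for $\hat m$ and conclusion (i) for $\hat w$ give
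$$|\langle w-\hat w,m-\hat m\rangle|\le C\delta^2+C\rho\,v_{\hat m-m'}\le C\delta\rho.$$
If the logit model is correct, choose $w'\in\mathcal W'$ in the same way. Conclusion (ii) for $\hat w$ and conclusion (i) for $\hat m$ give
$$|\langle w-\hat w,m-\hat m\rangle|\le C\delta^2+C\delta\,v_{\hat w-w'}\le C\delta\rho.$$
The exceptional events have probability at most $C/n$ and the bias is bounded. Its root mean square is therefore at most $C(\delta\rho+n^{-1/2})$.

Finally, average over groups. Given all the data used for fitting, the treated part of the estimator averages at least $3N/4$ independent bounded terms, and the never-treated part averages $\lfloor n/4\rfloor$ independent bounded terms. The conditional variance is thus at most $C/N$. Hence $\mathcal R\le C(N^{-1/2}+\delta\rho)$. ∎
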